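# Beyond 1−1/e: Dimension-Free Resilience for the Submodular Welfare Problem near Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Submodular Welfare Problem (SWP), $N$ items are divided among $M$ agents with monotone submodular utilities. The best ratio attainable with polynomially many value queries is $1-1/e$, and bandit algorithms for SWP compete with this benchmark. For gross substitutes (GS) utilities the exact optimum is computable, but standard algorithms can fail under an arbitrarily small constant perturbation. We prove that tractability survives such perturbations. If submodular utilities are within relative distance $\xi$ of unknown GS utilities, a deterministic algorithm finds a $(1-\tilde O(\xi^{1/4}))$-approximate allocation with $O(MN/\xi)$ value queries. The loss does not depend on $M$ or $N$. With demand queries, submodularity is unnecessary and the ratio is $1-\tilde O(\xi^{1/3})$. Roughgarden, Talgam-Cohen and Vondrák asked for such allocation guarantees and obtained them for special subclasses of GS. Under full-bandit feedback, the first algorithm gives $\tilde O(\sqrt T)$ regret against a $1-\tilde O(\xi^{1/4})$ fraction of the optimal welfare.

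## 1 Introduction

In a combinatorial bandit with full-bandit feedback, the learner plays a structured action and observes one noisy number. A common approach is to run an offline algorithm on estimated values. This works when the algorithm is *resilient*, meaning that errors in its oracle cause only a controlled loss (Nie et al., 2023).

Pokhriyal, Jain and Aggarwal (2026) apply this approach to SWP. They show that continuous greedy keeps its ratio $1-1/e$ up to an additive loss $(4MN+2M)\epsilon$ under oracle errors $\epsilon$, and they derive $\tilde O(T^{2/3})$ regret against that ratio. This benchmark gives up over a third of the welfare however long the learner runs. We ask when nearly all of the welfare can be obtained.

The natural candidate is the class of GS utilities, for which the offline problem is exactly solvable. However, a stochastic bandit optimizes *mean* utilities, and averaging preserves submodularity but not GS. An agent whose GS utility fluctuates slightly from round to round has a mean utility that is submodular and only close to GS. Sampling cannot reduce this discrepancy. We therefore need an algorithm that tolerates a constant relative distance from GS, in a market of any size.

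Roughgarden, Talgam-Cohen and Vondrák (2017) studied this kind of robustness. They showed that the Kelso–Crawford auction degrades discontinuously even near unit-demand utilities, and gave a counterexample to an approach based on cycle canceling. With demand queries, the configuration LP estimates the optimal value. They asked whether a good allocation can also be found efficiently, and answered this for several subclasses. We treat the whole GS class. Our contributions are the following.

- **Value queries.** For submodular utilities $\xi$-close to GS, we obtain the ratio $1-O((\xi\log\frac1\xi)^{1/4})$ (Theorem 4.1). The algorithm has no access to the nearby GS utilities.
- **Demand queries.** For arbitrary monotone utilities $\xi$-close to GS, we obtain $1-O((\xi\log\frac1\xi)^{1/3})$ (Theorem 5.1).
- **Bandit feedback.** The first ratio is attainable with $\tilde O(\sqrt T)$ regret from aggregate rewards alone (Theorem 6.1).

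The algorithms are ascending auctions with a fixed number of rounds. The analysis charges the perturbation once for each *block* of purchases that survives in an agent's bundle. The number of blocks per agent is bounded independently of the size of the market.

## 2 Related Work

| Utilities | Queries | Guarantee | Source |
|---|---|---|---|
| Submodular | value | $1-1/e$, optimal | Vondrák (2008); Mirrokni et al. (2008) |
| Close to linear | value | no constant ratio | Roughgarden et al. (2017) |
| Submodular, close to linear | value | $1-O(\xi)$ | Roughgarden et al. (2017) |
| Close to GS | demand | optimal *value* within $1+O(\xi)$ | Roughgarden et al. (2017) |
| Submodular, close to GS | value | $1-\tilde O(\xi^{1/4})$ | Theorem 4.1 |
| Close to GS | demand | $1-\tilde O(\xi^{1/3})$ | Theorem 5.1 |

### 2.1 Submodular Welfare and Gross Substitutes

GS utilities were introduced by Kelso and Crawford (1982). They include additive, unit-demand, assignment and weighted matroid rank utilities, and their welfare problem is solvable in polynomial time (Murota, 2003; Nisan and Segal, 2006).

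Ratios above $1-1/e$ are known under bounded curvature (Sviridenko et al., 2017). Under a cardinality constraint, they are also known when a GS part of the objective is given explicitly (Soma and Yoshida, 2018). Oki and Sakaue (2024) show that local errors in greedy maximization of one GS function accumulate additively, so their loss grows with the bundle size. Analyzing many greedy steps together is an idea that Roughgarden et al. (2017) use for nearly linear functions.

### 2.2 Auctions and Weight Reduction

Auctions with few rounds are known for bipartite matching (Assadi et al., 2021), including price increments proportional to the bidder's value (Liu et al., 2023). They are also known for matroid intersection (Blikstad and Tu, 2025; Terao, 2026). These algorithms assume exact combinatorial structure.

Our treatment of scales adapts weight reductions for matching (Gupta and Peng, 2013; Bernstein et al., 2025). See Dudeja and Grilnberger (2026) for matroid intersection. Our first step grows several disjoint greedy solutions, as in Feldman et al. (2023).

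### 2.3 Combinatorial Bandit Frameworks

Wan et al. (2023) obtain $\tilde O(T^{2/3})$ regret against $1-1/e$ under partition matroids, and Aggarwal (2026) studies resilience under general matroids. We use the explore-then-commit reduction of Nie et al. (2023) and Pokhriyal et al. (2026) with a new offline algorithm.

## 3 Problem Statement

**Model.** Let $Q$ be the set of items. Agent $i$ has a monotone utility $w_i:2^Q\to\mathbb R_{\ge0}$. The offline results allow $w_i(\emptyset)>0$. An allocation $A=(A_1,\dots,A_M)$ consists of disjoint bundles and may leave items unassigned. Its welfare is $f(A)=\sum_iw_i(A_i)$, and $W$ is the optimal welfare. There are no quotas, except in Remark 2.

We write $g(A\mid S)=g(S\cup A)-g(S)$ for a set function $g$, and $p(S)=\sum_{j\in S}p_j$ for a vector $p$. A *value query* returns $w_i(S)$. A *demand query* at prices $p\ge0$ returns a maximizer of $w_i(S)-p(S)$.

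**Gross substitutes.** We call a real-valued set function GS if it is M$^\natural$-concave. For monotone functions this is the condition of Kelso and Crawford (Fujishige and Yang, 2003). For a function $g$ on $2^E$ and $p\in\mathbb R^E$, put

$$\Phi(S,p)=\max_{Z\supseteq S}\,[g(Z)-p(Z)],\qquad U(p)=\Phi(\emptyset,p).$$

We use four known facts. The first three are in Murota (2003), and the fourth is Theorem 2 of Murota (2018).

- **(G1)** GS functions are submodular.
- **(G2)** GS is preserved by restriction, by contraction $S\mapsto g(S\cup B)$, by adding an affine function, and by sums over disjoint ground sets. It is also preserved by convolution, $S\mapsto\max\{\sum_ig_i(S_i):(S_i)\text{ partitions }S\}$.
- **(G3)** If $g$ is GS, then $U(p)+U(p')\ge U(p\vee p')+U(p\wedge p')$ for all $p,p'\in\mathbb R^E$.
- **(G4)** If $g$ is GS and $I\subseteq X\setminus Y$, there is $J\subseteq Y\setminus X$ with $|J|\le|I|$ and
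$$g(X)+g(Y)\le g((X\setminus I)\cup J)+g((Y\setminus J)\cup I).$$

**Definition 3.1.** A utility $w$ is *$\xi$-close to GS* if some monotone GS function $h$ satisfies $(1-\xi)w(S)\le h(S)\le w(S)$ for all $S$.

This includes the condition $h\le w\le(1+\xi)h$ of Roughgarden et al. (2017).

*Example.* Suppose an agent has a GS utility $h$, but each item fails with probability at most $\xi$, with arbitrary correlations. The mean utility $w$ is monotone submodular and satisfies $(1-\xi)h\le w\le h$. It is $\xi$-close to GS, witnessed by $(1-\xi)h$, but need not be GS.

**Online protocol and regret.** Here $w_i(\emptyset)=0$. In each of $T$ rounds, the learner plays an allocation $A^t$ and observes only an independent reward in $[0,1]$ with mean $f(A^t)$. The $\alpha$-regret is $\alpha TW-\mathbb E\sum_tf(A^t)$.

## 4 Resilience Guarantee near Gross Substitutes

### 4.1 The Offline Algorithm

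Fix a power of two $K\ge64$, and set

$$\gamma=1/K,\qquad \zeta=\gamma^8,\qquad L=28K\log_2K\le K^3,\qquad \xi_K=\gamma^3/L .$$

The auction receives items $E$, utilities $v_i$, positive item weights $q$, and a partition of $E$ into groups. For an item $j$ in group $G$, define

$$\theta_\ell(j)=(1+\gamma)^{-\ell}\max_{j'\in G}q_{j'}\quad(0\le\ell<L),\qquad \theta_L(j)=0.$$

> **Algorithm 1: Auction**
>
> 1. Set $p=\gamma^2q$, and $S_i=\emptyset$ for all $i$.
> 2. Run $K^2$ rounds. In each round, record the current allocation and then give every agent one *turn*.
> 3. Agent $i$'s turn consists of *scans* $\ell=1,\dots,L$. Scan $\ell$ examines each $j\notin S_i$ once and computes $\mu=v_i(j\mid S_i)$. If $\mu\ge p_j+\theta_\ell(j)$, the agent *buys* $j$: the item moves to $S_i$ from its previous holder, if any, and $p_j$ increases by $\gamma\mu$.
> 4. Return the best recorded allocation.

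The main algorithm chooses the weights and the groups.

> **Algorithm 2: Robust Welfare**
>
> 1. Start with $K$ empty allocations $B^1,\dots,B^K$. For each item $j$ in turn, choose $(k,i)$ maximizing $w_i(j\mid B_i^k)$. Let $q_j$ be this maximum, and add $j$ to $B_i^k$.
> 2. For each $k$, let $B=B^k$, and let $Q'$ be the items unused by $B$ that have $q_j>0$. Define
> $$\bar w_i(S)=w_i(B_i\cup S),\quad Q_s=\{j\in Q':\zeta^{s+1}<q_j\le\zeta^s\}\ \ (s\in\mathbb Z),\quad C_a=\bigcup_{s\equiv a\ (\mathrm{mod}\ 4)}Q_s .$$
>    - (a) Run Auction on $Q'\setminus C_2$ with utilities $\bar w_i$ and groups $Q_{4t-1}\cup Q_{4t}\cup Q_{4t+1}$. Let $X_i$ be the part of agent $i$'s bundle that lies in $C_0$.
>    - (b) Run Auction on $Q'\setminus C_0$ with utilities $\bar w_i(X_i\cup\cdot)$ and groups $Q_{4t+1}\cup Q_{4t+2}\cup Q_{4t+3}$. If it returns $A$, form the candidate $(B_i\cup X_i\cup A_i)_i$.
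> 3. Return the best candidate.

Empty groups are ignored.

**Theorem 4.1 (Main theorem).** Suppose every $w_i$ is monotone submodular and $\xi_K$-close to GS. Then Algorithm 2 makes $O(MNK^4\log K)$ value queries and returns an allocation of welfare at least $(1-64/K)W$.

For small $\xi>0$, take the largest $K$ with $\xi\le\xi_K$. This gives the ratio $1-O((\xi\log\frac1\xi)^{1/4})$ with $O(MN/\xi)$ queries.

**Remark 1.** Neither hypothesis can be dropped. Without closeness, $1-1/e$ is optimal (Mirrokni et al., 2008). Without submodularity, value queries give no constant ratio (Roughgarden et al., 2017, Proposition 3).

### 4.2 Analysis of the Auction

We prove Theorem 4.1 through a sequence of lemmas. Complete proofs are in Appendices A–C.

Committing to items $A$ while holding $S$ reduces the best attainable utility by $\Phi(S,p)-\Phi(S\cup A,p)$. The first lemma shows that this cost matters only for items that the agent keeps.

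**Lemma 4.2 (Surviving purchases).** Let $g$ be GS, let $A_1,\dots,A_n$ be disjoint with union $Y$, and let $p^1\le\dots\le p^{n+1}$. Suppose $S_k$ contains $A_1\cup\dots\cup A_{k-1}$ and is disjoint from $A_k$. Let $\pi$ equal $p^k$ on $A_k$, and $p^{n+1}$ outside $Y$. Then

$$U(\pi)-\Phi(Y,\pi)\le\sum_{k=1}^n\big[\Phi(S_k,p^k)-\Phi(S_k\cup A_k,p^k)\big].$$

*Proof sketch.* By (G3), a commitment costs no more when fewer items are held. Raising the prices of other items also cannot increase the accumulated cost.

The next lemma bounds the cost of a whole block by two error terms, whatever its size.

**Lemma 4.3 (One block).** Let $g$ be a sum of GS functions, one on each group. Let $\theta\ge0$ be constant on each group, and let $S\cap A=\emptyset$. Suppose

$$g(Z\mid S)\le(p+\theta)(Z)+a\ \text{ for all }Z\subseteq E\setminus S,\qquad g(A\mid S)\ge(p+\theta)(A)-b .$$

Then $\Phi(S,p)-\Phi(S\cup A,p)\le a+b$.

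*Proof sketch.* Use (G4) to exchange $A$ into an optimal extension of $S$.

A single threshold for all items would need a number of scans that grows with the range of the weights. The auction instead lowers the thresholds of all groups together. This is justified because distant scales barely interact.

Call groups $G_1,G_2,\dots$ *separated* if $\max_{G_{s+1}}q\le\zeta\min_{G_s}q$ for all $s$.

**Lemma 4.4 (Distant scales).** Let $h$ be monotone GS with $h(j\mid\emptyset)\le2q_j$, and let the groups be separated. For every $S$,

$$0\le\sum_sh(S\cap G_s\mid\emptyset)-h(S\mid\emptyset)\le4\zeta\,q(S).$$

*Proof sketch.* By (G4), a heavy item displaces at most one item from each lighter group.

**Proposition 4.5 (Auction guarantee).** Suppose the input to Algorithm 1 satisfies the following conditions.

1. Each $v_i$ is nonnegative, monotone and submodular, with $v_i(j\mid\emptyset)\le q_j$.
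2. We have $q(E)\le KW$, and every allocation $A$ has $v(A):=\sum_iv_i(A_i)\le W$.
3. The groups are separated, and $\max_Gq\le\zeta^{-3}\min_Gq$ in each group $G$.
4. There are monotone GS functions $h_i$ with $(1-2\xi_K)v_i\le h_i\le v_i$ and $h_i(j\mid\emptyset)\le2q_j$.

Then the output $A$ satisfies $v(A)\ge\max_Ov(O)-31\gamma W$.

*Proof sketch.* Prices are bounded by welfare, so in some round little value is bought. Each bundle consists of at most $K^2L$ blocks, so it is nearly optimal at the prices paid for it. Weak duality completes the argument.

### 4.3 Reduction to Separated Groups

**Lemma 4.6 (Initial allocations).** In Algorithm 2, $q(Q)\le KW$. For every $k$ we have $\bar w_i(j\mid\emptyset)\le q_j$, and there are monotone GS functions $\bar h_i$ on $Q'$ with

$$(1-2\xi_K)\bar w_i\le\bar h_i\le\bar w_i,\qquad\bar h_i(j\mid\emptyset)\le2q_j .$$

For some $k$, an allocation of $Q'$ has $\bar w$-welfare at least $(1-\gamma)W$.

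For an allocation $X$ of $C_0$ and a set $F\subseteq Q'$, let $H_X(F)$ be the largest $\bar h$-welfare of an allocation of $F$ in which agent $i$ receives no item of $C_0\setminus X_i$.

**Lemma 4.7 (Omitting one class).** There is a number $\kappa$, independent of $X$, such that

$$\kappa-4\zeta KW\le H_X(Q')-H_X(Q'\setminus C_2)\le\kappa .$$

Thus step 2(a) can choose the allocation of $C_0$ without seeing $C_2$. Once $C_0$ is fixed, the remaining items fall into separated groups, which step 2(b) handles.

### 4.4 Resilience under Noisy Oracle Access

An algorithm is *$(\alpha,\delta,\eta)$-resilient* if, given $\epsilon$ and oracles with $|\hat w_i-w_i|\le\epsilon$, it makes at most $\eta$ queries and obtains welfare at least $\alpha W-\delta\epsilon$. The functions $\hat w_i$ need not be monotone or submodular.

**Corollary 4.8.** Under the hypotheses of Theorem 4.1, there is an $(\alpha,\delta,\eta)$-resilient algorithm with

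$$\alpha=1-64/K,\qquad\delta=O(MN^2K^3\log K),\qquad\eta=O(MNK^4\log K).$$

*Proof sketch.* Add a small concave function of $|S|$ to restore submodularity, and apply Theorem 4.1. See Appendix D.

The two kinds of error play different roles. The oracle error $\epsilon$ is multiplied by the size of the market, but sampling reduces it. The distance from GS is fixed, and its cost does not depend on that size.

## 5 Guarantee with Demand Queries

**Theorem 5.1.** Let $K\ge64$ be a power of two. Suppose every $w_i$ is monotone and $\xi$-close to GS, where

$$\xi\le\frac1{K^3(2\log_2K+1)}.$$

Then a randomized algorithm with demand and value queries finds an allocation of expected welfare at least $(1-14/K)W$. For rational utilities, its running time is polynomial in $M$, $N$, $K$ and the bit length of the values.

*Proof sketch.* A configuration LP with reduced supply provides the weights $q$. One demand query replaces the $L$ scans of a turn, so each turn contributes one block to Lemma 4.2. See Appendix E.

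**Remark 2.** Theorem 5.1 also covers quotas $|A_i|\le b_i$, provided agents answer demand queries within their quotas. Apply it to the truncations $S\mapsto\max\{w_i(Z):Z\subseteq S,\ |Z|\le b_i\}$, and then let each agent keep its best feasible subset. Truncation preserves pointwise inequalities and GS (Murota, 2003), so it preserves closeness.

## 6 From Offline Resilience to Stochastic Regret

Let $\delta$ and $\eta$ be as in Corollary 4.8. For $T\ge K\eta$, set

$$m=\lfloor T/(K\eta)\rfloor,\qquad\epsilon=\sqrt{\ln(2\eta T)/(2m)}.$$

The learner runs the resilient algorithm. To answer a new query $w_i(S)$, it gives $S$ to agent $i$ and nothing to the others for $m$ rounds, and returns the average reward. Repeated queries receive the stored answer. The learner then commits to the output. For $T<K\eta$ it plays arbitrarily.

**Theorem 6.1.** If the mean utilities are monotone submodular and $\xi_K$-close to GS, the $(1-65/K)$-regret is at most

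$$1+\delta\sqrt{K\eta T\ln(2\eta T)}=\tilde O\big(K^{11/2}M^{3/2}N^{5/2}\sqrt T\big).$$

*Proof sketch.* Exploration takes at most $T/K$ rounds, which costs $1/K$ in the ratio. Hoeffding's inequality and resilience control the remaining rounds. See Appendix D.

## 7 Conclusion

Near-optimal welfare maximization remains tractable in a neighborhood of gross substitutes whose size is independent of the numbers of agents and items. This holds with demand queries and, for submodular utilities, with value queries or aggregate bandit feedback.

We do not claim that the exponents $1/4$ and $1/3$ are optimal. The constants are unoptimized, so the guarantees exceed $1-1/e$ only when $\xi$ is a very small absolute constant. We also leave open quotas in the value-query model and the best dependence of the regret on $M$ and $N$.

# Appendix

## A Exchange Arguments for Gross Substitutes

**Proof of Lemma 4.2.** Put $d(S,p)=U(p)-\Phi(S,p)$. For all sufficiently large $t$,

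$$\Phi(S,p)=U(p-t\mathbf 1_S)-t|S|.$$

Applying (G3) to $p-t\mathbf 1_S$ and $p-t\mathbf 1_{S'}$ shows that $\Phi(\cdot,p)$ is submodular.

Next, suppose $p'\ge p$, with equality on $S$. The vectors $p$ and $p'-t\mathbf 1_S$ have join $p'$ and meet $p-t\mathbf 1_S$. So (G3) gives

$$d(S,p')\le d(S,p).\tag{1}$$

Write $A_{<k}$ and $A_{\le k}$ for the unions of the corresponding blocks. Let $\pi^k$ equal $\pi$ on $A_{<k}$ and $p^k$ elsewhere. Then $\pi^{n+1}=\pi$, and $\pi^{k+1}\ge\pi^k$ with equality on $A_{\le k}$. By (1) and the submodularity of $\Phi$,

$$\begin{aligned}
d(A_{\le k},\pi^{k+1})-d(A_{<k},\pi^k)&\le\Phi(A_{<k},\pi^k)-\Phi(A_{\le k},\pi^k)\\
&\le\Phi(S_k,\pi^k)-\Phi(S_k\cup A_k,\pi^k).
\end{aligned}$$

The last difference does not depend on the prices in $S_k$, so we may replace $\pi^k$ by $p^k$. Sum over $k$ and use $d(\emptyset,\pi^1)=0$. ∎

**Proof of Lemma 4.3.** For $Z\subseteq E\setminus S$, put $u(Z)=g(Z\mid S)-p(Z)$. Let $Y$ maximize $u$, and let $I=A\setminus Y$.

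Apply (G4) within each group and add the inequalities. This gives $J\subseteq Y\setminus A$ with $|J\cap G|\le|I\cap G|$ for every group $G$, and

$$u(A)+u(Y)\le u(A')+u(Y'),\qquad A'=(A\setminus I)\cup J,\quad Y'=(Y\setminus J)\cup I.$$

Since $\theta$ is nonnegative and constant on groups, $u(A')\le\theta(A')+a\le\theta(A)+a$. Also $u(A)\ge\theta(A)-b$. Hence $u(Y)-u(Y')\le a+b$. The claim follows because $Y'\supseteq A$. ∎

**Proof of Lemma 4.4.** The lower bound follows from submodularity.

For the upper bound, write $S_s=S\cap G_s$. Apply (G4) with $X=I=S_{<s}$ and $Y=S_s$. By monotonicity, some $J\subseteq S_s$ with $|J|\le|S_{<s}|$ satisfies

$$h(S_{<s})+h(S_s)\le h(J)+h(S_{\le s}).$$

Therefore

$$h(S_s\mid\emptyset)-h(S_s\mid S_{<s})\le h(J\mid\emptyset)\le2|S_{<s}|\max_{G_s}q .$$

Sum over $s$. By separation, each $j\in S$ contributes at most $2q_j(\zeta+\zeta^2+\cdots)\le4\zeta q_j$ to the right side. ∎

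## B Proof of the Auction Guarantee

We prove Proposition 4.5 in four steps.

**Step 1: Total gain.** For an item $j$ currently held by an agent, let $\mu_j$ be its marginal value at its latest purchase. Let $\pi_j$ be its price just before that purchase. Its current price is then $\pi_j+\gamma\mu_j$.

Order a bundle $S$ held by agent $i$ by the times of latest purchase. When $j$ was bought, the agent held all its predecessors in $S$. Submodularity and the purchase rule give

$$\gamma^2q(S)\le\pi(S)\le\mu(S)\le v_i(S).\tag{2}$$

Once bought, an item always has a holder. By (2), the total price increase is at most $(1+\gamma)W$. Call the marginal value at a purchase its *gain*. The gains of all purchases then sum to at most $(K+1)W$.

Let $A^r$ be the allocation recorded in round $r$, and let $Y_i^r$ be agent $i$'s bundle just after its turn in that round. Before its turn, the agent can only have lost items from $A_i^r$. So $\sum_iv_i(Y_i^r)$ is at most $v(A^r)$ plus the gain of round $r$. It follows that

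$$\sum_{r,i}v_i(Y_i^r)\le2K^2W,\qquad\text{and}\qquad\sum_iv_i(Y_i^{r^*})\le v(A^{r^*})+2\gamma W\ \text{ for some }r^*.\tag{3}$$

**Step 2: A separable comparison function.** Define

$$g_i(S)=h_i(\emptyset)+\sum_Gh_i(S\cap G\mid\emptyset)-4\zeta q(S),\qquad e_i(S)=2\xi_Kv_i(S)+4\zeta q(S).$$

The function $g_i$ is a sum of GS functions on the groups, and $e_i$ is monotone. Lemma 4.4 gives

$$0\le v_i-g_i\le e_i .\tag{4}$$

Since $\zeta K^2=\gamma^6\le\xi_K$, inequality (2) gives $e_i(Y_i^r)\le6\xi_Kv_i(Y_i^r)$. Put $\mathcal E_i=2L\sum_re_i(Y_i^r)$. By (3),

$$\sum_i\mathcal E_i\le24L\xi_KK^2W=24\gamma W.\tag{5}$$

**Step 3: Each bundle is nearly demanded.** Fix agent $i$ at the end of its turn in round $r^*$, and write $Y_i=Y_i^{r^*}$. Let $\pi^i$ consist of the purchase prices on $Y_i$ and the current prices elsewhere. Let $\Phi$ and $U_i$ refer to $g_i$. We claim that

$$U_i(\pi^i)\le(1+\gamma)v_i(Y_i)-\pi^i(Y_i)+\mathcal E_i.\tag{6}$$

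Number the agent's scans so far by $k=1,\dots,n$. Let $S_k$ and $p^k$ be its bundle and the prices at the start of scan $k$, and let $p^{n+1}$ be the current prices. Let $A_k$ consist of the items of $Y_i$ whose latest purchase was in scan $k$. These data satisfy the hypotheses of Lemma 4.2.

Suppose scan $k$ has level $\ell$ and lies in round $r$, and put $e=e_i(Y_i^r)$. Every $j\notin S_k$ satisfies

$$v_i(j\mid S_k)\le p_j^k+\theta_{\ell-1}(j).$$

For $\ell=1$, this follows from $q_j\le\theta_0(j)$. For $\ell>1$, it holds because the previous scan rejected $j$. By (4) and the submodularity of $v_i$, every $Z\subseteq E\setminus S_k$ satisfies

$$g_i(Z\mid S_k)\le v_i(Z\mid S_k)+e\le(p^k+\theta_{\ell-1})(Z)+e.\tag{7}$$

Every $j\in A_k$ satisfies $\mu_j\ge p_j^k+\theta_\ell(j)$. It also satisfies $\theta_{\ell-1}(j)-\theta_\ell(j)\le\gamma\mu_j$, for the following reasons.

- If $\ell<L$, the difference equals $\gamma\theta_\ell(j)$.
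- If $\ell=L$, we use $(1+\gamma)^{L-1}\ge K^{27}$ and $\zeta^{-3}=K^{24}$. These give $\theta_{L-1}(j)\le\gamma^3q_j\le\gamma p_j^k\le\gamma\mu_j$.

By submodularity, $v_i(A_k\mid S_k)\ge\mu(A_k)$. Since $S_k\cup A_k\subseteq Y_i^r$, inequality (4) gives

$$g_i(A_k\mid S_k)\ge(p^k+\theta_{\ell-1})(A_k)-\gamma\mu(A_k)-e.\tag{8}$$

By (7), (8) and Lemma 4.3, the $k$th term in Lemma 4.2 is at most $\gamma\mu(A_k)+2e$. Summing over $k$ and using (2),

$$U_i(\pi^i)-\Phi(Y_i,\pi^i)\le\gamma v_i(Y_i)+\mathcal E_i.$$

After scan $L$, no item outside $Y_i$ has marginal $v_i$-value above its price. Since $g_i\le v_i$ and $v_i$ is submodular, $\Phi(Y_i,\pi^i)\le v_i(Y_i)-\pi^i(Y_i)$. This proves (6).

**Step 4: Weak duality.** Let $p$ be the prices at the end of round $r^*$, so that $p\ge\pi^i$ for every $i$. At that time agent $i$ holds a subset of $Y_i$, and items without a holder have their initial prices. By (2),

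$$p(E)\le\gamma^2q(E)+\sum_i\pi^i(Y_i)+\gamma W\le\sum_i\pi^i(Y_i)+2\gamma W.$$

Every allocation $O$ satisfies $\sum_ie_i(O_i)\le(2\xi_K+4\zeta K)W\le\gamma W$. Combining this with (3)–(6),

$$\begin{aligned}
v(O)&\le\gamma W+\sum_iU_i(p)+p(E)\\
&\le(1+\gamma)\sum_iv_i(Y_i)+27\gamma W\\
&\le v(A^{r^*})+31\gamma W.\qquad∎
\end{aligned}$$

## C Proof of the Main Theorem

**Proof of Lemma 4.6.** The weights $q_j$ telescope to the welfare increases of the $K$ allocations, so $q(Q)\le KW$. Marginals only decrease as $B_i^k$ grows, so $\bar w_i(j\mid\emptyset)\le q_j$.

Let $h_i$ witness the closeness of $w_i$, and put $h'(S)=h_i(B_i\cup S)$. Choose $Z\subseteq Q'$ maximizing $h'(Z)-2q(Z)$. Then

$$h'(\emptyset)+2q(Z)\le h'(Z)\le\bar w_i(Z)\le\bar w_i(\emptyset)+q(Z),$$

and hence $q(Z)\le\xi_K\bar w_i(\emptyset)$.

Define $\bar h_i(S)=h'(S\cup Z)-q(Z)$. This function is monotone GS, and the choice of $Z$ gives $\bar h_i(j\mid\emptyset)\le2q_j$. Moreover,

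$$(1-2\xi_K)\bar w_i(S)\le h'(S)-q(Z)\le\bar h_i(S)\le\bar w_i(S\cup Z)-q(Z)\le\bar w_i(S).$$

Finally, let $O$ be an optimal allocation, and let $F_k$ be the set of items used by $B^k$. These sets partition $Q$. By submodularity,

$$\sum_k\sum_i\big[w_i(O_i)-w_i(O_i\setminus F_k)\big]\le W.$$

For some $k$, deleting $F_k$ from $O$ therefore loses at most $\gamma W$. Adding $B$ can only increase the welfare, and deleting items with $q_j=0$ then loses nothing. ∎

**Proof of Lemma 4.7.** The function $H_X$ is the convolution of the monotone GS functions $S\mapsto\bar h_i(S\setminus(C_0\setminus X_i))$. So it is monotone GS, and the marginal value of each item $j$ is at most $2q_j$.

For $S\subseteq C_0\cup C_2$, put $g(S)=H_X(C_1\cup C_3\cup S)$. The number $\kappa=g(C_2\mid\emptyset)$ does not depend on $X$. The difference to be bounded is $g(C_2\mid C_0)$, which is at most $\kappa$ by submodularity.

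The nonempty sets $Q_s$ with $s$ even form separated groups. Using both inequalities of Lemma 4.4,

$$g(C_0\cup C_2\mid\emptyset)\ge\sum_{s\text{ even}}g(Q_s\mid\emptyset)-4\zeta KW\ge g(C_0\mid\emptyset)+\kappa-4\zeta KW.$$

This is the lower bound. ∎

**Proof of Theorem 4.1.** Consider the index $k$ supplied by Lemma 4.6. Both auction calls satisfy the hypotheses of Proposition 4.5. The comparison functions are $\bar h_i$ in the first call and $\bar h_i(X_i\cup\cdot)$ in the second.

Let $X^*$ be the restriction to $C_0$ of an $\bar h$-optimal allocation of $Q'$. Then

$$H_{X^*}(Q')\ge(1-2\xi_K)(1-\gamma)W.$$

Proposition 4.5 for the first call, together with $(1-2\xi_K)\bar w_i\le\bar h_i\le\bar w_i$, gives

$$H_X(Q'\setminus C_2)\ge H_{X^*}(Q'\setminus C_2)-(31\gamma+2\xi_K)W.$$

Applying Lemma 4.7 to both $X$ and $X^*$,

$$H_X(Q')\ge H_{X^*}(Q')-(31\gamma+2\xi_K+4\zeta K)W.$$

The optimum in the second call is at least $H_X(Q')$. So the candidate has welfare at least

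$$(1-63\gamma-4\xi_K-4\zeta K)W\ge(1-64\gamma)W.$$

Step 1 makes $O(KMN)$ queries, and each of the $2K$ auctions makes $O(K^2LMN)$. ∎

## D Noisy Oracles and Regret

**Proof of Corollary 4.8.** We use the standard repair of approximate submodularity by a concave function of cardinality (see Chierichetti et al., 2022). Put $c=4N^2\epsilon/\xi_K$ and

$$\tilde w_i(S)=\hat w_i(S)+\epsilon+2\epsilon|S|(2N-|S|)+c.$$

The first differences of $\hat w_i$ are at least $-2\epsilon$, and its second differences are at most $4\epsilon$. The added term has first differences at least $2\epsilon$ and second differences $-4\epsilon$. So $\tilde w_i$ is monotone submodular. It also satisfies

$$w_i+c\le\tilde w_i\le w_i+c+4N^2\epsilon.$$

It follows that $0\le\tilde w_i-(h_i+c)\le\xi_K(w_i+c)\le\xi_K\tilde w_i$. Thus Theorem 4.1 applies to the functions $\tilde w_i$, and its output satisfies

$$\begin{aligned}
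f(A)&\ge(1-64\gamma)(W+Mc)-Mc-4MN^2\epsilon\\
&=(1-64\gamma)W-4MN^2(1+64K^2L)\,\epsilon.\qquad∎
\end{aligned}$$

**Proof of Theorem 6.1.** If $T<K\eta$, the regret is at most $T\le\sqrt{K\eta T}$. Otherwise $m\ge T/(2K\eta)$.

Conditionally on the past, each new query receives $m$ independent samples. By Hoeffding's inequality and a union bound, all answers are within $\epsilon$ with probability at least $1-1/T$. On this event, set $\hat w_i=w_i$ on unqueried sets and apply Corollary 4.8. Since $W\le1$, the output satisfies

$$\mathbb Ef(A)\ge(1-64\gamma)W-\delta\epsilon-1/T.$$

It is played for at least $(1-\gamma)T$ rounds, and all rewards are nonnegative. So the $(1-65\gamma)$-regret is at most $\delta\epsilon T+1$. Substituting $\epsilon$ gives the bound. ∎

## E Combinatorial Auctions with Demand Queries

We prove Theorem 5.1. Put $\gamma=1/K$, $\Lambda=2\log_2K+1$ and $R=\Lambda K^2$, so that $\xi\le\gamma/R$. Let $h_i$ witness the closeness of $w_i$.

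We use a standard sampling bound. If a random set $S'\subseteq S$ contains each element with probability at least $1-\gamma$, then

$$\mathbb Eh_i(S')\ge(1-\gamma)h_i(S).\tag{9}$$

To see this, order $S$ and take expectations in $h_i(S')\ge h_i(\emptyset)+\sum_{j\in S'}h_i(j\mid S_{<j})$.

**Step 1: Initial bundles and weights.** Solve the configuration LP with supply $\gamma$:

$$\max\sum_{i,S}x_{iS}w_i(S)\quad\text{subject to}\quad\sum_Sx_{iS}=1\ \ \forall i,\qquad\sum_{i,\,S\ni j}x_{iS}\le\gamma\ \ \forall j,\qquad x\ge0.$$

Demand queries separate the dual, so the ellipsoid method finds optimal primal and dual solutions in polynomial time (Nisan and Segal, 2006). Let $q\ge0$ be the dual item prices, and let $\mathrm{LP}$ be the optimal value.

Draw the bundles $B_i$ independently, with distributions $x_{i\cdot}$. Let $B_i'$ consist of the items of $B_i$ that no other agent drew. Conditioning on $B_i$ and using (9) gives $W\ge(1-\gamma)(1-\xi)\mathrm{LP}$. Hence $\mathrm{LP}\le2W$, and

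$$\mathbb E\sum_i\big[h_i(B_i)-h_i(B_i')\big]\le2\gamma W.\tag{10}$$

The dual variable of agent $i$ is at least $w_i(\emptyset)\ge0$. So $q(Q)\le K\cdot\mathrm{LP}\le2KW$.

On $E=Q\setminus\bigcup_iB_i$, define $v_i(S)=w_i(B_i\cup S)$ and $g_i(S)=h_i(B_i\cup S)$. By complementary slackness, $B_i$ is demanded at prices $q$. Therefore

$$v_i(A\mid\emptyset)\le q(A)\ \text{ for all }A\subseteq E,\qquad0\le v_i-g_i\le\xi v_i.$$

Let $V$ be the optimal $v$-welfare on $E$. Each item lies in $E$ with probability at least $1-\gamma$, so (9) gives $\mathbb EV\ge(1-\gamma)(1-\xi)W$.

**Step 2: The auction.** Start with $p=\gamma^2q$ and empty bundles. Run $R$ rounds, recording the allocation at the start of each. On its turn, agent $i$, holding $S$, does the following.

1. It finds $D\subseteq E\setminus S$ maximizing $v_i(D\mid S)-p(D)$.
2. For $t=1,2,4,\dots,K^2/2$, it finds $D_t\subseteq D$ maximizing $v_i(D_t\mid S)-t\,p(D_t)$, taking $D_1=D$.
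3. It chooses $t$ maximizing $t\,p(D_t)$, and sets $\mu_j=tp_j$ on $D_t$ and $\mu_j=0$ on $D\setminus D_t$.
4. It buys all of $D$, and the price of each $j\in D$ increases by $\gamma\mu_j$.

By monotonicity, each maximization takes one demand query, with price zero on $B_i\cup S$ and prohibitive prices on excluded items.

Put $Y=S\cup D$ and $e=\xi v_i(Y)$. Let $p$ denote the prices before the turn, and let $\Phi$ refer to $g_i$. For every $A\subseteq D$, we claim

$$\Phi(S,p)-\Phi(S\cup A,p)\le e,\tag{11}$$

$$\max\{p(A),\mu(A)\}\le g_i(A\mid S)+e,\tag{12}$$

$$v_i(D\mid S)\le\Lambda\mu(D)+2e.\tag{13}$$

Inequality (11) follows from

$$\Phi(S,p)\le v_i(Y)-p(Y)\le g_i(Y)-p(Y)+e.$$

For (12), take any $t$ and any $A\subseteq D_t$. The optimality of $D_t$ and the submodularity of $g_i$ give

$$t\,p(A)\le v_i\big(A\mid S\cup(D_t\setminus A)\big)\le g_i(A\mid S)+e.$$

Taking $t=1$ bounds $p(A)$. Taking the chosen $t$ and the set $A\cap D_t$ bounds $\mu(A)$, by the monotonicity of $g_i$.

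For (13), let $\psi(t)=\max_{A\subseteq D}[v_i(A\mid S)-t\,p(A)]$. For each of the $\Lambda-1$ values of $t$,

$$\psi(t)-\psi(2t)\le t\,p(D_t)\le\mu(D).$$

Also, every $A\subseteq D$ satisfies

$$v_i(A\mid S)\le g_i(A\mid\emptyset)+e\le q(A)+2e.$$

Since $K^2p\ge q$, this gives $\psi(K^2)\le2e$. Now (13) follows from $v_i(D\mid S)=\psi(1)+p(D)$ and $p(D)\le\mu(D)$.

**Step 3: Total gain and error.** Let $\mathcal E_i$ be the sum of $e$ over agent $i$'s turns, and put $\mathcal E=\sum_i\mathcal E_i$. Let $\Gamma$ be the sum of the gains $v_i(D\mid S)$ over all turns.

Split a held bundle $S$ into blocks according to the turn of latest purchase. As in Appendix B, let $\pi_j$ and $\mu_j$ refer to that purchase. Summing (12) over the blocks and using the submodularity of $g_i$,

$$\max\{\pi(S),\mu(S)\}\le v_i(S)+\mathcal E_i.\tag{14}$$

So the total price increase is at most $(1+\gamma)(V+\mathcal E)$. By (13) and the definition of $e$,

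$$\Gamma\le2\Lambda K(V+\mathcal E),\qquad\mathcal E\le\xi(RV+\Gamma)\le\gamma V+2\gamma^2(V+\mathcal E).$$

Hence $\mathcal E\le2\gamma V$ and $\Gamma\le3\Lambda KV$. Some round therefore has gain at most $3\gamma V$.

**Step 4: Welfare.** In that round, let $A$ be the recorded allocation, and let $Y_i$ be agent $i$'s bundle after its turn. Then $\sum_iv_i(Y_i)\le v(A)+3\gamma V$.

Define $\pi^i$ as in Appendix B, and apply Lemma 4.2 with one block per turn. By (11) and the optimality of the agent's latest demand,

$$U_i(\pi^i)\le\Phi(Y_i,\pi^i)+\mathcal E_i\le v_i(Y_i)-\pi^i(Y_i)+\mathcal E_i.$$

The prices $p$ at the end of the round dominate every $\pi^i$. By (14), they satisfy

$$p(E)\le2\gamma W+\sum_i\pi^i(Y_i)+\gamma(V+\mathcal E).$$

Weak duality gives $(1-\xi)V\le\sum_iU_i(p)+p(E)$. Combining these inequalities,

$$v(A)\ge(1-8\gamma)V-2\gamma W.$$

The same bound holds for the best recorded allocation, which we now call $A$.

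Return the disjoint bundles $B_i'\cup A_i$. By the submodularity of $h_i$, their welfare is at least

$$(1-\xi)v(A)-\sum_i\big[h_i(B_i)-h_i(B_i')\big].$$

Take expectations, and use (10) and the bound on $\mathbb EV$. The expected welfare is at least $(1-13\gamma-2\xi)W\ge(1-14\gamma)W$. ∎
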